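# A short proof of the iteration-complexity bound for the adaptive line-search-free multiobjective gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the nonconvex complexity theorem of Gonçalves, Grapiglia and Melo for the adaptive line-search-free multiobjective gradient (AMG) method. As in their work, the gradients are Lipschitz continuous and one objective is bounded below. We replace the decomposition of the run into cycles and phases by one telescoping sum. The resulting estimate implies the original explicit bound whenever the constant $R_\varepsilon$ in that bound is nonnegative. The original proof uses this condition tacitly, and we show that the original statement can fail without it. For the flexible variant, our estimate also improves the order from $\mathcal O(\varepsilon^{-2}\log^3(\varepsilon^{-1}))$ to $\mathcal O(\varepsilon^{-2}\log^2(\varepsilon^{-1}))$. A separate construction shows that the latter order is attained for one fixed choice of the parameters.

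**Keywords:** AdaGrad-Norm; multiobjective optimization; iteration-complexity; potential function.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\tag{1}$$

in which the functions $F_j$, $j\in\mathcal J:=\{1,\dots,m\}$, are differentiable and their gradients have a common Lipschitz constant $L>0$. Integration along a segment gives

$$F_j(y)\le F_j(x)+\langle\nabla F_j(x),y-x\rangle+\frac L2\|y-x\|^2,\qquad x,y\in\mathbb R^n.\tag{2}$$

We also assume that $F_{j_*}^*:=\inf_xF_{j_*}(x)>-\infty$ for some $j_*\in\mathcal J$. Convexity is not required.

The AMG method of Gonçalves, Grapiglia and Melo [4] seeks a Pareto critical point of (1) without knowing $L$ or evaluating $F$. Its conservative variant extends AdaGrad-Norm [7] to several objectives. Its flexible variant, which adapts a rule of Grapiglia and Stella [5], may enlarge the stepsize whenever the criticality measure has dropped by a fixed factor. The main result of [4], Theorem 9, bounds the number of iterations that either variant needs to bring this measure down to $\varepsilon$. Its proof rests on seven lemmas. It cuts the run into cycles of decreasing stepsizes, cuts each cycle into two phases, bounds the growth of the objectives, and estimates the length of each phase.

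Shorter arguments exist when the stepsizes never increase. De Santis, Eichfelder and Porcelli [2, Theorem 13] treat the conservative multiobjective iteration by summing over the whole run, with a constant that is exponential in the initial gap. The argument closest to ours is the scalar analysis of Liu, Nguyen, Ene and Nguyen [6, proofs of Theorems 3.1 and A.1]. They use half of the descent term to offset the second-order term, and bound the remainder by a truncated logarithm. The threshold $\eta L$ and the logarithmic estimate used below already occur in Ward, Wu and Bottou [7]. None of these analyses covers the flexible variant, for which we know of no proof other than that of [4].

Our proof uses the truncated logarithm as a *bounded potential*. A conservative iteration pays for its error by lowering the potential, and a flexible iteration can raise the potential only by a fixed amount. One summation therefore covers the whole run, regardless of where the flexible iterations occur. For the conservative variant, this is essentially the argument of [6]. We also reuse, and prove again, two elementary observations from [4]: the geometric decay along flexible iterations (Lemmas 3 and 4 there), and an increment inequality from the convex analysis (proof of Lemma 14(c) there).

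The outcome, Theorem 3, removes one factor and two summands from the bound in [4], and corrects that bound when its constant $R_\varepsilon$ is negative (Remark 2). Its proof consists of one two-line lemma, one telescoping sum and a short concluding step, and it relies on no cited result.

Section 2 records the property of the search direction that we need, and Section 3 states the method. Section 4.1 proves the theorem. Section 4.2, which the proof does not use, shows that its order cannot be improved in general. Section 5 concludes.

## 2 Preliminaries

A point $x$ is *Pareto critical* if $\max_{j\in\mathcal J}\langle\nabla F_j(x),d\rangle\ge0$ for every $d\in\mathbb R^n$. The steepest descent direction of Fliege and Svaiter [3] is

$$d_{SD}(x):=\operatorname*{arg\,min}_{d\in\mathbb R^n}\Big\{\max_{j\in\mathcal J}\langle\nabla F_j(x),d\rangle+\frac12\|d\|^2\Big\}.\tag{3}$$

It is well defined by strong convexity, and it vanishes exactly at the Pareto critical points. For $m=1$ it equals $-\nabla F(x)$. The following identity is standard.

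**Lemma 1** *If $d=d_{SD}(x)$, then $\max_{j\in\mathcal J}\langle\nabla F_j(x),d\rangle=-\|d\|^2$.*

*Proof* Call the maximum $\mu$. For $t>0$, the objective in (3) takes the value $t\mu+t^2\|d\|^2/2$ at $td$. This is smallest at $t=1$, so $\mu+\|d\|^2=0$. □

## 3 The adaptive line-search-free multiobjective gradient method

We recall the method of [4].

**Algorithm 1 (AMG).** Choose $x^0\in\mathbb R^n$, $\eta>0$, $\omega_0>0$, $\alpha\in[0,1)$ and $0<b_{\min}\le b_0\le b_{\max}$. For $k=0,1,\dots$:

1. Set $d^k=d_{SD}(x^k)$, and stop if $d^k=0$.
2. If $k\ge1$ and $\|d^k\|\le\alpha\omega_k$, call iteration $k$ *flexible*, and take
$$b_{k+1}\in[b_{\min},\min\{b_k,b_{\max}\}],\qquad\omega_{k+1}=\|d^k\|.$$
Otherwise call it *conservative*, and take
$$b_{k+1}=\sqrt{b_k^2+\|d^k\|^2},\qquad\omega_{k+1}=\omega_k.$$
3. Set $x^{k+1}=x^k+(\eta/b_{k+1})\,d^k$.

**Remark 1** Both updates preserve $b_k\ge b_{\min}$. The conservative variant is the case $\alpha=0$, in which no iteration is flexible. The flexible variant is the case $\alpha\in(0,1)$. Our analysis allows any admissible choice of $b_{k+1}$ at flexible iterations.

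## 4 Iteration-complexity analysis of Algorithm 1

For $\varepsilon>0$, we estimate

$$K:=\inf\{k\ge0:\|d^k\|\le\varepsilon\}.$$

### 4.1 Nonconvex case

We keep the constants of [4]. Thus $K_\varepsilon:=1$ if $\alpha=0$, $K_\varepsilon:=1+|\log(\omega_0/\varepsilon)/\log\alpha|$ if $\alpha\in(0,1)$, and

$$R_\varepsilon:=\frac{\eta^2L}{2}\left[\frac{\alpha^2\omega_0^2}{(1-\alpha^2)b_{\min}^2}+2K_\varepsilon\log\frac{\eta L}{b_{\min}}\right].$$

We also put

$$\Delta:=F_{j_*}(x^0)-F_{j_*}^*,\qquad C_\varepsilon:=\frac2\eta\big(\Delta+\max\{R_\varepsilon,0\}\big).$$

The next lemma bounds a weighted sum over the entire run.

**Lemma 2** *If $\|d^k\|>\varepsilon$ for $0\le k<\ell$, then*

$$\sum_{k<\ell}\frac{\|d^k\|^2}{b_{k+1}}\le C_\varepsilon.$$

*Proof* Write $c:=\eta L$ and $f_k:=F_{j_*}(x^k)$. By (2) and Lemma 1,

$$f_{k+1}\le f_k-\frac{\eta\|d^k\|^2}{b_{k+1}}+\frac{\eta c\|d^k\|^2}{2b_{k+1}^2},$$

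or equivalently

$$\frac{\|d^k\|^2}{b_{k+1}}\le\frac2\eta(f_k-f_{k+1})+E_k,\qquad E_k:=(c-b_{k+1})\frac{\|d^k\|^2}{b_{k+1}^2}.$$

Since $f_0-f_\ell\le\Delta$, it suffices to show that $\sum_{k<\ell}E_k\le\frac2\eta\max\{R_\varepsilon,0\}$. If $c\le b_{\min}$, then every $E_k\le0$ and we are done. Otherwise, consider the potential

$$h_k:=2c\log\max\{1,c/b_k\},\qquad 0\le h_k\le H:=2c\log(c/b_{\min}).$$

*At a conservative iteration,*

$$E_k\le h_k-h_{k+1}.\tag{4}$$

Indeed, if $b_{k+1}\ge c$, then $E_k\le0$ and $h_{k+1}=0$. If not, then $b_k\le b_{k+1}<c$, and $1-t\le-\log t$ gives

$$E_k\le c\Big(1-\frac{b_k^2}{b_{k+1}^2}\Big)\le2c\log\frac{b_{k+1}}{b_k}=h_k-h_{k+1}.$$

*At the $i$-th flexible iteration,* we have $\varepsilon<\|d^k\|\le\alpha^i\omega_0$, because $\omega$ changes only at flexible iterations and is then multiplied by at most $\alpha$. Hence the number $r$ of flexible iterations $k<\ell$ satisfies $r+1\le K_\varepsilon$. Moreover, since $h_k-h_{k+1}+H\ge0$,

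$$E_k\le\frac{c\,\alpha^{2i}\omega_0^2}{b_{\min}^2}+h_k-h_{k+1}+H.\tag{5}$$

Adding (4) and (5) over $k<\ell$, and using $h_0-h_\ell\le H$, we obtain

$$\sum_{k<\ell}E_k\le\frac{c\,\alpha^2\omega_0^2}{(1-\alpha^2)b_{\min}^2}+(r+1)H\le\frac2\eta R_\varepsilon.\qquad\square$$

The sum in Lemma 2 also bounds its own denominators, and this gives the theorem.

**Theorem 3** *Suppose that the gradients $\nabla F_j$ are $L$-Lipschitz continuous and that $F_{j_*}$ is bounded below. Then, for every $\varepsilon>0$, Algorithm 1 satisfies*

$$K\le\frac{C_\varepsilon(C_\varepsilon+b_0)}{\varepsilon^2}.\tag{6}$$

*Proof* Let $\ell$ be any integer with $0\le\ell\le K$, so that Lemma 2 applies. Every iteration satisfies

$$b_{k+1}-b_k\le\frac{\|d^k\|^2}{b_{k+1}},$$

since the left side is nonpositive at a flexible iteration and equals $\|d^k\|^2/(b_{k+1}+b_k)$ at a conservative one. Summing and applying Lemma 2, we get $b_{k+1}\le b_0+C_\varepsilon$ for all $k<\ell$. Therefore

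$$\ell\varepsilon^2\le\sum_{k<\ell}\|d^k\|^2\le(b_0+C_\varepsilon)\sum_{k<\ell}\frac{\|d^k\|^2}{b_{k+1}}\le(b_0+C_\varepsilon)C_\varepsilon.$$

Thus $K$ is finite, and $\ell=K$ gives (6). □

**Remark 2** (a) *The original bound.* Theorem 9 of [4] states that

$$K\le K_\varepsilon(1+N_\varepsilon+M_\varepsilon),\tag{7}$$

where

$$N_\varepsilon=\left\lceil\frac{\eta^2L^2}{\varepsilon^2}\right\rceil,\qquad M_\varepsilon=\left\lceil\frac{\frac4{\eta^2}(\Delta+R_\varepsilon)^2+\frac2\eta(\Delta+R_\varepsilon)\max\{b_{\max},\eta L\}}{\varepsilon^2}\right\rceil.$$

If $R_\varepsilon\ge0$, then (6) and $b_0\le b_{\max}$ give $K\le M_\varepsilon$, which implies (7). If $R_\varepsilon<0$, the same holds with $R_\varepsilon$ replaced by $0$.

(b) *The sign of $R_\varepsilon$.* The proof in [4] tacitly takes $R_\varepsilon\ge0$, since its Lemma 8 with $k=0$ reads $F_j(x^0)\le F_j(x^0)+R_\varepsilon$. Without this condition, (7) can fail. Take $m=n=1$, $F(x)=x^2/2$, $x^0=4$, $\alpha=0$, $L=\eta=\varepsilon=1$ and $b_{\min}=b_0=b_{\max}=e^8$. Then $\Delta=8$ and $R_\varepsilon=-8$, so the right side of (7) equals $2$. However, $x^{k+1}=(1-1/b_{k+1})x^k$, so $\|d^k\|=x^k\ge4(1-ke^{-8})>1$ for all $k\le2000$.

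(c) *Orders of complexity.* If $\alpha=0$ or $b_{\min}\ge\eta L$, then $C_\varepsilon$ stays bounded as $\varepsilon\to0$, and $K=\mathcal O(\varepsilon^{-2})$. In all cases $C_\varepsilon=\mathcal O(\log(\varepsilon^{-1}))$, and so $K=\mathcal O(\varepsilon^{-2}\log^2(\varepsilon^{-1}))$.

### 4.2 Sharpness of the order

The squared logarithm is a feature of the method itself. In the following example, the objective rises by a fixed amount between consecutive flexible iterations, and the accumulated height must then be lost along a slope of size about $\varepsilon$. Prescribing the iterates first and interpolating afterwards follows the approach of Cartis, Gould and Toint [1].

**Proposition 4** *Let $m=n=1$, $x^0=0$, $\alpha=1/2$ and $\eta=\omega_0=b_{\min}=b_0=b_{\max}=1$. For each $\varepsilon\in(0,1/2)$, there is a function $F$ with $16$-Lipschitz derivative and $F(0)-\inf F\le1$ for which*

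$$K\ge\frac{\log_2^2(1/(2\varepsilon))}{1024\,\varepsilon^2}.$$

*Proof* Choose the integer $r\ge1$ such that $\delta:=2^{-r}$ satisfies $\varepsilon<\delta\le2\varepsilon$. Let $\gamma_0,\dots,\gamma_{p-1}$ be the concatenation of the blocks

$$(2^{-i},2^{-i+1},\dots,1),\qquad i=0,\dots,r-1,$$

and let $\gamma_k=\delta$ for $k\ge p$. Note that $\varepsilon<\gamma_k\le1$ and $\gamma_{k+1}\le2\gamma_k$.

Apply Step 2 of Algorithm 1 with $\gamma_k$ in place of $\|d^k\|$. The flexible indices are $p$ and the first indices of the blocks with $i\ge1$. At each of them, $b_{k+1}=1$ is the only admissible choice. Hence $1\le b_{k+1}^2\le1+\sum_{i\ge0}4^{-i}<4$ for $k<p$, while $b_{p+j+1}^2=1+j\delta^2$ for $j\ge0$. The numbers $s_k:=\gamma_k/b_{k+1}$ therefore satisfy

$$\gamma_k/2\le s_k\le1\quad(k<p),\qquad s_{p+j}\le(j+1)^{-1/2}\quad(j\ge0).\tag{8}$$

Put $y_0=0$, $y_{k+1}=y_k+s_k$ and $D=r/(8\delta)$. Define $F$ by $F(0)=0$ and the following continuous, piecewise affine derivative:

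- On $(-\infty,0]$, $F'=-1$.
- On $[y_k,y_{k+1}]$ with $k<p$, $F'$ interpolates the values $-\gamma_k$, $2\gamma_k$, $-\gamma_{k+1}$ at the left end, the midpoint and the right end.
- On $[y_p,y_p+D]$, $F'=-\delta$.
- On $[y_p+D,\infty)$, $F'$ has slope $1$.

On $[y_k,y_{k+1}]$ with $k<p$, the slopes of $F'$ have absolute value at most $4\gamma_k/(s_k/2)\le16$. Thus $F'$ is $16$-Lipschitz. Also,

$$F(y_{k+1})-F(y_k)=\frac{s_k}4(3\gamma_k-\gamma_{k+1})\ge\frac{\gamma_k^2}8,\qquad k<p.$$

So $F(y_k)\ge0$ for $k\le p$, and $F(y_p)\ge r/8=\delta D$, because each of the $r$ blocks ends in $1$. Since $F'\ge-1$ and $s_k\le1$, we have $F\ge-1$ on $[0,y_p]$. Moreover, $F\ge0$ on $(-\infty,0]$ and on $[y_p,y_p+D]$, and $F\ge-\delta^2/2$ further to the right. Hence $\inf F\ge-1$.

By induction, Algorithm 1 produces $x^k=y_k$ and $d^k=\gamma_k>\varepsilon$ as long as $y_k\le y_p+D$. By (8), $y_{p+j}-y_p\le2\sqrt j\le D$ whenever $0\le j\le D^2/4$. Consequently $K>D^2/4=r^2/(256\delta^2)$. The claim follows from $\delta\le2\varepsilon$ and $r=\log_2(1/\delta)$. □

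## 5 Conclusion

The nonconvex complexity theorem for the AMG method follows from a single bound on $\sum_k\|d^k\|^2/b_{k+1}$, obtained by telescoping a bounded potential. With Lipschitz gradients and one objective bounded below, the conservative variant needs $\mathcal O(\varepsilon^{-2})$ iterations and the flexible variant needs $\mathcal O(\varepsilon^{-2}\log^2(\varepsilon^{-1}))$. For the parameters of Proposition 4, the second order is exact in the worst case.
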